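# The optimal number of fractional solves for multi-matrix fractional linear systems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the cost of solving $\sum_{i=1}^N A^{\alpha_i}x=b$, with $1>\alpha_1>\dots>\alpha_N>0$, by means of standard Fractional Linear Systems (FLS) $A^\beta y=v$. Under a contraction condition, the gradient method of Antoine and Lorin reaches relative accuracy $\varepsilon$ with $O(N\log(1/\varepsilon))$ FLS. We determine how far this count can be lowered for symmetric positive definite $A$, in exact arithmetic, when each FLS counts once whatever its real exponent. For a fixed contraction factor, a fixed lower bound on $\alpha_1-\alpha_2$, and condition number at most $\kappa\in[2,\infty]$, the optimal count is of order

$$\sqrt{\frac{\log(1/\varepsilon)}{\log\big(2+\log(1/\varepsilon)/\log\kappa\big)}}\qquad(\varepsilon\to0),$$

in the worst case over $N$, the exponents and the matrix. For a fixed two-term system with spectrum in a fixed interval $[a,\kappa a]$, $a>1$, it is only $\log_2\log(1/\varepsilon)+O(1)$. The upper bounds are attained by deterministic linear solvers. The lower bounds hold for all adaptive randomized solvers.

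**Keywords.** Fractional linear systems, query complexity, lower bounds, exponential sums, Paterson–Stockmeyer method

## 1 Introduction

We study the Multi-matrix Fractional Linear System (MFLS)

$$\text{find } x\in\mathbb R^n \text{ such that }\ \sum_{i=1}^N A^{\alpha_i}x=b, \tag{1}$$

where i) $A\in\mathbb R^{n\times n}$ is symmetric with spectrum in $[a,\kappa a]$, for some $a>0$ and $2\le\kappa\le\infty$, and ii) $1>\alpha_1>\dots>\alpha_N>0$, with $N\ge2$. The value $\kappa=\infty$ means that no upper bound on the spectrum is given. Such systems come from sums of spectral fractional Laplacians [1]. Weighted versions occur in the preconditioning of interface problems [4].

Antoine and Lorin [1] reduce (1) to a sequence of standard Fractional Linear Systems (FLS)

$$A^\beta y=v,\qquad \beta\in\mathbb R, \tag{2}$$

and compare methods by the number of FLS they use. Their preconditioned gradient method takes $N-1$ FLS per iteration. By [1, Proposition 2], each iteration contracts the error by the factor $(N-1)a^{-(\alpha_1-\alpha_2)}$, provided that this number is less than one. For $N=2$ they also sum a Taylor series, with one FLS per term. Both methods give a count proportional to $\log(1/\varepsilon)$. Our objective is to find the smallest count that any method can achieve.

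When $A$ is accessed through matrix-vector products, a cost proportional to $\log(1/\varepsilon)$ is unavoidable already for $Ax=b$, for both deterministic [9] and randomized [6] algorithms. Those results do not apply to the stronger operation (2), and we know of no earlier lower bound on the number of FLS. Another line of work uses rational approximation and shifted classical systems, and treats sums of powers directly [4]. It has a different unit of cost, and we make no comparison of running times with it.

### 1.1 Cost model

A *problem* is a choice $\mathcal S=(\alpha_1,\dots,\alpha_N;a,\kappa)$. A *solver* knows $\mathcal S$, $\varepsilon$ and $b$. It accesses $A$ only by choosing $\beta\in\mathbb R$ and $v\in\mathbb R^n$ and receiving $A^{-\beta}v$. Each such call counts as one FLS. This is the convention of [1, Section 2.3], where the exponents are also unbounded. Products with $A$ and classical solves are the cases $\beta=-1$ and $\beta=1$.

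All other operations are exact and free. The calls and the output $\hat x$ may be any measurable functions of $b$, the earlier answers and a random seed. A *round* is a batch of calls that are all chosen before any of their answers is seen.

A solver has *accuracy $\varepsilon$* if $\|\hat x-x\|_2\le\varepsilon\|x\|_2$ with probability at least $1/2$, for every $n$, $A$ and $b$ as above. Let $K(\mathcal S,\varepsilon)$ be the least $k$ such that some solver of accuracy $\varepsilon$ always uses at most $k$ FLS. Define $K_r(\mathcal S,\varepsilon)$ in the same way for solvers with at most $r$ rounds.

Given $q,\delta\in(0,1)$, we call $\mathcal S$ *admissible* if

$$\alpha_1-\alpha_2\ge\delta,\qquad (N-1)\,a^{-(\alpha_1-\alpha_2)}\le q. \tag{3}$$

The second inequality is the contraction condition of [1]. Throughout, we write

$$\ell=\log(1/\varepsilon),\qquad L=\log\kappa,\qquad X=2+\ell/L,\qquad D=\ell/\log X.$$

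### 1.2 Main results

**Theorem 1.** *Let $q,\delta\in(0,1)$. There are $c,C,\varepsilon_0>0$, depending only on $q$ and $\delta$, such that the following holds for $0<\varepsilon\le\varepsilon_0$ and $2\le\kappa\le\infty$.*

1. *Every admissible problem satisfies $K(\mathcal S,\varepsilon)\le C\sqrt D$, whatever the value of $N$.*
2. *For every integer $N$ with $2\le N\le cD$, some admissible problem with these values of $N$ and $\kappa$ satisfies $K(\mathcal S,\varepsilon)\ge\frac14\sqrt{N-1}-2$.*

Since $D\to\infty$ uniformly in $\kappa$ as $\varepsilon\to0$, the worst-case count over admissible problems is of exact order $\sqrt D$. This is $\sqrt{\ell/\log\ell}$ for fixed finite $\kappa$. It is $\sqrt\ell$ for $\kappa=\infty$, the case relevant to mesh-independent bounds.

Systems with two terms are exponentially cheaper.

**Theorem 2.** *Let $N=2$, $a>1$ and $2\le\kappa\le\infty$. Put $\gamma=\alpha_1-\alpha_2$ and $w=a^{-\gamma}$. For $0<\varepsilon\le w$, set*

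$$m_-=\frac{\ell}{\log\big(2\cdot10^5/(w\gamma^2)\big)},\qquad m_+=\frac{\ell}{\log(1/w)}.$$

*Then, for every integer $r\ge1$,*

$$\log_2m_-\le K(\mathcal S,\varepsilon)\le2+\log_2m_+,\qquad r\big(m_-^{1/r}-1\big)\le K_r(\mathcal S,\varepsilon)\le1+r\,m_+^{1/r}.$$

In particular, for a fixed problem of this kind, the Taylor method of [1] has the optimal order among one-round solvers.

Several ingredients are classical. The square-root evaluation of polynomials, and the idea of matching it by counting parameters, are due to Paterson and Stockmeyer [10]. We also use Graeffe's root squaring as in [3, 11], a recursion of von Golitschek [7], and Warren's method for lower bounds in nonlinear approximation [13]. The main new step is Proposition 1. It applies the part of the Neumann series with exponents in $[\Gamma,\Gamma^2)$ at a cost bounded by $C\sqrt{\ell/\log\Gamma}$, so that the costs of all blocks sum geometrically.

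### 1.3 Organization of the paper

Section 2 constructs the solvers and proves the upper bounds. Section 3 proves the lower bounds. Section 4 treats commensurable exponents, arbitrary spectral intervals and inexact FLS. Section 5 concludes.

## 2 Derivation and analysis of the solvers

Unless stated otherwise, $C$ denotes constants depending only on $q$ and $\delta$. In the proof of Theorem 1, $\ell$ is assumed to exceed such a constant.

### 2.1 Scalar formulation

Put $\gamma_i=\alpha_1-\alpha_{i+1}$ and $w_i=a^{-\gamma_i}$ for $1\le i<N$. The matrix $T=\log(A/a)$ has its spectrum in $[0,L]$, read as $[0,\infty)$ if $\kappa=\infty$. We have

$$\sum_{i=1}^NA^{\alpha_i}=A^{\alpha_1}g(T),\qquad g(t)=1+\sum_{i=1}^{N-1}w_ie^{-\gamma_it}.$$

We say that a function $p$ has *cost at most $k$* if, for some real numbers $\beta_j$, $c_{ji}$ and $c_j$,

$$p=\sum_{j=0}^kc_jp_j,\qquad p_0=1,\qquad p_j(t)=e^{-\beta_jt}\sum_{i<j}c_{ji}\,p_i(t). \tag{4}$$

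Since $e^{-\beta T}=a^\beta A^{-\beta}$, the vector $p(T)v$ can then be computed with $k$ FLS. The cost of a sum or a product is at most the sum of the costs. Moreover,

$$\sup_{[0,L]}|pg-1|\le\varepsilon\quad\Longrightarrow\quad\|p(T)A^{-\alpha_1}b-x\|_2\le\varepsilon\|x\|_2. \tag{5}$$

In the next two lemmas, $u=e^{-\eta t}$ with $\eta>0$ arbitrary.

**Lemma 1.** *A real polynomial in $u$ of degree at most $d$ has cost at most $2\sqrt d$. Two rounds suffice.*

**Proof.** Let $s=\lfloor\sqrt d\rfloor+1$. As in [10], write the polynomial as $\sum_{j<s}u^{sj}\sum_{i<s}c_{ij}u^i$. The first round applies $u,\dots,u^{s-1}$ to the input. The second applies $u^{sj}$ to the $j$-th inner sum, for $1\le j<s$. Each of these $2(s-1)$ operations is one FLS. □

For $F$ analytic at $0$, let $[F]_M$ denote the sum of the terms of degree less than $M$ in its Taylor series.

**Lemma 2.** *Let $P,Q$ be real polynomials of degree at most $R$, where $R\ge1$ is an integer and $Q(0)\ne0$. If $M\le2^jR$ for an integer $j\ge0$, then $[P/Q]_M(u)$ has cost at most $(2+7j)\sqrt R$.*

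**Proof.** The case $j=0$ follows from Lemma 1. For $j\ge1$, write $Q(u)Q(-u)=Q_1(u^2)$, $W(u)=P(u)Q(-u)$ and $M'=\lceil M/2\rceil\le2^{j-1}R$. The polynomial $W(u)\,[1/Q_1]_{M'}(u^2)$ agrees with $P/Q$ modulo $u^M$ and has degree less than $M+2R$. Hence

$$[P/Q]_M(u)=W(u)\,[1/Q_1]_{M'}(u^2)-u^MZ(u),\qquad \deg Z<2R.$$

The functions $W$, $Z$ and $u^M$ cost at most $4\sqrt{2R}+1\le7\sqrt R$ together. Since $\deg Q_1\le R$, induction with $2\eta$ in place of $\eta$ finishes the proof. □

### 2.2 The case of the 2-matrix MFLS

A partial geometric sum factors according to the base-$B$ digits of its index. For $B=2$ this is Euler's product $\prod_j(1+z^{2^j})$. Every power of $A^{-\gamma}$ is a single FLS, which leads to the following method.

> **Algorithm 1.** Product solver with radix $B$ and $r$ rounds
>
> 1. Compute $x^{(1)}=\sum_{i=0}^{B-1}(-1)^iA^{-\alpha_1-i\gamma}b$.
> 2. For $j=1,\dots,r-1$, compute $x^{(j+1)}=\sum_{i=0}^{B-1}(-1)^{iB^j}A^{-iB^j\gamma}x^{(j)}$.
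> 3. Return $x^{(r)}$.

**Proof of the upper bounds in Theorem 2.** The algorithm uses $1+r(B-1)$ FLS. Its output is $\sum_{i<B^r}(-A^{-\gamma})^iA^{-\alpha_1}b$, so

$$x-x^{(r)}=(-A^{-\gamma})^{B^r}x.$$

The relative error is at most $w^{B^r}$, which is at most $\varepsilon$ when $B^r\ge m_+$. Take $B=\lceil m_+^{1/r}\rceil$ to bound $K_r$. Take $B=2$ and $r=1+\lfloor\log_2m_+\rfloor$ to bound $K$. □

For instance, seven FLS reproduce the Taylor sum with 64 terms.

### 2.3 Extension to the N-matrix MFLS

Let $\mathcal S$ be admissible. Then $a>1$, and

$$\delta\le\gamma_i\le1,\qquad\sum_i|w_i|\le q. \tag{6}$$

Consequently $1-q\le|g(z)|\le2$ for $\operatorname{Re}z\ge0$, and $|g(z)|\le2e^{|z|}$ on $\mathbb C$. Expanding the Neumann series gives

$$\frac1{g(t)}=\sum_{j\ge0}(1-g(t))^j=\sum_\gamma\mu_\gamma e^{-\gamma t},\qquad t\ge0.$$

Here $\mu_0=1$, all other exponents are at least $\delta$, and each bounded interval contains finitely many exponents. An exponent $\gamma\ge\Gamma$ can only arise from powers $j\ge\Gamma$. Therefore

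$$\sum_{\gamma\ge\Gamma}|\mu_\gamma|\le\frac{q^\Gamma}{1-q},\qquad\Gamma\ge0. \tag{7}$$

We write $f_\Gamma(t)=\sum_{\gamma<\Gamma}\mu_\gamma e^{-\gamma t}$.

The exponents need not lie on a grid, so Lemma 2 does not apply directly. We will split a block of the series into a contribution from the zeros of $g$ near the origin and an analytic remainder. Lemma 2 handles the first part and Lemma 1 the second.

We need the minimum modulus theorem [8, Chapter I, Theorem 11], in the following form. If $F$ is entire and $F(0)=1$, then

$$\log|F(z)|\ge-7\log\max_{|\zeta|=2e\rho}|F(\zeta)| \tag{8}$$

for all $|z|\le\rho$ outside a family of discs whose radii have sum at most $\rho/8$.

**Proposition 1.** *Assume (6). There is an integer $\Gamma_*=\Gamma_*(q,\delta)\ge2$ with the following property. For every integer $\Gamma$ with $\Gamma_*\le\Gamma\le\ell^2$, some function $F_\Gamma$ of cost at most $C\sqrt{\ell/\log\Gamma}$ satisfies*

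$$\sup_{t\ge0}\big|f_{\Gamma^2}(t)-f_\Gamma(t)-F_\Gamma(t)\big|\le2e^{-2\ell}.$$

**Proof.** Set

$$\rho=\lceil\ell/\sqrt\Gamma\rceil,\qquad d=\lceil12\ell/\log\Gamma\rceil,\qquad M=(\Gamma^2-\Gamma)\rho,\qquad u=e^{-t/\rho}.$$

Since $\log\Gamma\le\sqrt\Gamma\le\ell$, we have $\rho\le2\ell/\sqrt\Gamma$ and $d\le13\ell/\log\Gamma$.

*Step 1: the tails of the series.* Let $\Lambda\in\{\Gamma,\Gamma^2\}$. The function $1-gf_\Lambda$ is a finite sum of exponentials $e^{-\gamma z}$ with $\gamma\le\Lambda+1$. Its coefficients with $\gamma<\Lambda$ vanish, because they are the same as in the formal identity $1-g\sum_\gamma\mu_\gamma e^{-\gamma z}=0$. By (7), the absolute values of its coefficients have sum at most $C$. Hence the entire function $S_\Lambda(z)=e^{\Lambda z}(1-g(z)f_\Lambda(z))$ satisfies

$$|S_\Lambda(z)|\le C\max(1,e^{-\operatorname{Re}z}).$$

With $\phi_\Lambda=S_\Lambda/g$, we have $1/g=f_\Lambda+e^{-\Lambda z}\phi_\Lambda$. Subtracting the two versions of this identity gives

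$$f_{\Gamma^2}(z)-f_\Gamma(z)=e^{-\Gamma z}\big(\phi_\Gamma(z)-e^{-Mz/\rho}\phi_{\Gamma^2}(z)\big). \tag{9}$$

*Step 2: a contour.* Apply (8) to $g/g(0)$. The excluded discs have total diameter at most $\rho/4$. So there is $\sigma\in[\rho/2,\rho]$ such that $|g|\ge e^{-C\rho}$ on $|z|=\sigma$. By Jensen's formula on $|z|\le e\rho$, the function $g$ has at most $C\rho$ zeros in $|z|<\sigma$, counted with multiplicity.

The map $z\mapsto\zeta=e^{-z/\rho}$ is injective on the closure of

$$\{|z|<\sigma\}\cup\{\operatorname{Re}z>0,\ |\operatorname{Im}z|<\sigma\}.$$

Let $\Omega$ be the image of this open set. It contains $(0,1]$. Its boundary has length at most $2+\pi e$ and consists of

- the two segments from $0$ to $e^{\pm\mathrm i\sigma/\rho}$;
- an arc in the compact set $\{e^{-z}:\operatorname{Re}z\le0,\ 1/2\le|z|\le1\}$, which is disjoint from $[0,1]$.

On the segments, $|\zeta-u|\ge u\sin(1/2)$. Thus there is an absolute constant $c_0>0$ such that

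$$|\zeta-u|\ge c_0u\qquad(\zeta\in\partial\Omega,\ 0<u\le1). \tag{10}$$

The function $\Phi_\Lambda(\zeta)=\phi_\Lambda(-\rho\log\zeta)$ is meromorphic in $\Omega$ and bounded near $0$. By Step 1, $|\Phi_\Lambda|\le e^{C\rho}$ on $\partial\Omega\setminus\{0\}$.

Let $\Pi_\Lambda$ be the sum of the principal parts of $\Phi_\Lambda$ in $\Omega$. It is a rational function of degree at most $C\rho$, regular at $0$ and vanishing at infinity. It has real coefficients by symmetry under conjugation.

*Step 3: the analytic part.* For $0<u\le1$, the residue theorem gives

$$\Phi_\Lambda(u)-\Pi_\Lambda(u)=\frac1{2\pi\mathrm i}\int_{\partial\Omega}\frac{\Phi_\Lambda(\zeta)}{\zeta-u}\,d\zeta.$$

The corner at $0$ causes no difficulty, since $\Phi_\Lambda$ is bounded there. Insert

$$\frac1{\zeta-u}=\sum_{j<d}\frac{(u-1)^j}{(\zeta-1)^{j+1}}+\frac1{\zeta-u}\Big(\frac{u-1}{\zeta-1}\Big)^d.$$

The finite sum produces a real polynomial $V_\Lambda$ of degree less than $d$. For the remainder, use (10) at $u$ and at $1$, together with $1-u\le t/\rho$ and $1/u\le e^t$. We obtain, with $C_1=C_1(q)$,

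$$|\phi_\Lambda(t)-\Pi_\Lambda(u)-V_\Lambda(u)|\le e^{C_1\rho}\,e^t\Big(\frac t{c_0\rho}\Big)^d,\qquad t\ge0. \tag{11}$$

*Step 4: cancellation of the poles.* The left side of (9) is entire, so $\Phi_\Gamma-\zeta^M\Phi_{\Gamma^2}$ is analytic in $\Omega$. Hence the rational function $\Pi_\Gamma-\zeta^M\Pi_{\Gamma^2}$ has no pole in $\Omega$, and therefore none in $\mathbb C$. It is $O(|\zeta|^{M-1})$ at infinity and agrees with $\Pi_\Gamma$ modulo $\zeta^M$. It follows that

$$\Pi_\Gamma-\zeta^M\Pi_{\Gamma^2}=[\Pi_\Gamma]_M. \tag{12}$$

We define

$$F_\Gamma(t)=e^{-\Gamma t}\Big([\Pi_\Gamma]_M(u)+V_\Gamma(u)-u^MV_{\Gamma^2}(u)\Big). \tag{13}$$

*Step 5: error and cost.* By (9), (11) and (12), the error is at most

$$2e^{C_1\rho}\sup_{t\ge0}e^{-\Gamma t/2}\Big(\frac t{c_0\rho}\Big)^d\le2e^{C_1\rho}\Big(\frac d{c_0\rho\Gamma}\Big)^d.$$

Choose $\Gamma_*\ge\max(e^{13},4C_1^2,c_0^{-4})$. Then $d\le\ell$, $C_1\rho\le\ell$ and $d/(c_0\rho\Gamma)\le\Gamma^{-1/4}$. The error is thus at most $2e^\ell\,\Gamma^{-d/4}\le2e^{-2\ell}$.

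Since $M\le\Gamma^2\rho$, Lemma 2 bounds the cost of $[\Pi_\Gamma]_M(u)$ by $C\sqrt\rho\log\Gamma$. By Lemma 1, the rest of (13) adds at most $4\sqrt d+2$. The total is at most

$$C\sqrt\ell\;\Gamma^{-1/4}\log\Gamma+C\sqrt{\ell/\log\Gamma}\le C\sqrt{\ell/\log\Gamma}.\qquad\square$$

It remains to treat the beginning of the series. This is where the condition number enters.

**Proposition 2.** *Assume (6), and let $\Gamma_0=\max(\Gamma_*,\lceil X^{1/4}\rceil)$. Some function $F_{\rm in}$ of cost at most $C\sqrt D$ satisfies $|f_{\Gamma_0}-F_{\rm in}|\le e^{-2\ell}/(1-q)$ on $[0,L]$.*

**Proof.** Let $d=\lceil C_2D\rceil$, with $C_2\ge4$ to be chosen, and put $\beta_j=\Gamma_0(1+j/d)$ for $1\le j\le d$. Fix $\gamma\in[\delta,\Gamma_0)$. Following [7], define

$$E_0(t)=e^{-\gamma t},\qquad E_j(t)=(\beta_j-\gamma)\int_0^te^{-\beta_j(t-s)}E_{j-1}(s)\,ds.$$

By induction, $e^{-\gamma t}-E_j(t)$ is a linear combination of $e^{-\beta_1t},\dots,e^{-\beta_jt}$. The recursion gives $\sup|E_j|\le(1-\gamma/\beta_j)\sup|E_{j-1}|$ and $|E_j(t)|\le2\Gamma_0\int_0^t|E_{j-1}|$. Hence

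$$\sup_{[0,L]}|E_d|\le\min\Big\{\Big(1-\frac\delta{2\Gamma_0}\Big)^d,\ \Big(\frac{2e\Gamma_0L}d\Big)^d\Big\}.$$

Suppose that $X$ exceeds a sufficiently large constant $X_*(q,\delta)$. Then $\Gamma_0\le2X^{1/4}$ and $L\le2\ell/X$, so

$$2e\Gamma_0L/d\le8eX^{-3/4}\log X\le X^{-1/2}.$$

The second term of the minimum is then at most $X^{-d/2}\le e^{-2\ell}$. If instead $X\le X_*$, then $\Gamma_0\le C$ and $d\ge C_2\ell/\log X_*$. The first term is then at most $e^{-2\ell}$ for a suitable $C_2$.

In $f_{\Gamma_0}$, replace each nonconstant exponential $e^{-\gamma t}$ by the corresponding $e^{-\gamma t}-E_d(t)$. The result $F_{\rm in}$ is a polynomial of degree at most $2d$ in $e^{-\Gamma_0t/d}$. Lemma 1 bounds its cost, and (7) bounds the error. □

> **Algorithm 2.** Block solver for admissible MFLS
>
> 1. Set $\Gamma_j=\Gamma_0^{2^j}$, and let $J$ be the least index with $\Gamma_J>\ell^2$.
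> 2. Form $p=F_{\rm in}+\sum_{j<J}F_{\Gamma_j}$. This step involves neither $A$ nor $b$.
> 3. Compute $v=A^{-\alpha_1}b$.
> 4. Return $p(T)v$, evaluated by Lemmas 1 and 2.

**Proof of Theorem 1, item 1.** We have $J\le\ell$. By (7) and Propositions 1 and 2, on $[0,L]$,

$$|p-1/g|\le\frac{e^{-2\ell}+q^{\ell^2}}{1-q}+2\ell e^{-2\ell}\le\frac\varepsilon2.$$

Since $|g|\le2$, (5) shows that Algorithm 2 has accuracy $\varepsilon$. Since $\log\Gamma_0\ge\frac14\log X$, the number of FLS is at most

$$1+C\sqrt D+C\sum_{j\ge0}\sqrt{\frac\ell{2^j\log\Gamma_0}}\le C\sqrt D.\qquad\square$$

## 3 Lower bounds

### 3.1 From arbitrary solvers to exponential sums

A solver may use inner products, random vectors and data-dependent exponents. We first show that none of this gives an essential advantage over the scalar schemes (4). The argument hides the eigenvectors by a random rotation, an idea used for matrix-vector products in [5, 6].

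**Proposition 3.** *Suppose that a solver of accuracy $\varepsilon$ for $\mathcal S$ uses at most $k$ FLS. For any distinct points $t_1,\dots,t_m\in[0,L]$, there is a function $y$ of cost at most $k+1$ such that*

$$|y(t_j)-1/g(t_j)|\le2\sqrt m\,\varepsilon,\qquad1\le j\le m.$$

*Moreover, $y$ is a linear combination of at most $2^k$ real exponentials. If the solver uses at most $r$ rounds, this number is at most $(1+k/r)^r$.*

**Proof.** Decompose $\mathbb R^n$ into orthogonal subspaces $\mathcal E_1,\dots,\mathcal E_m$, each of dimension $4m(k+1)$. Let $A_0$ act on $\mathcal E_j$ as multiplication by $ae^{t_j}$, and put $T_0=\log(A_0/a)$. Choose unit vectors $e_j\in\mathcal E_j$, and set $x_0=\sum_je_j$ and $b_0=\sum_iA_0^{\alpha_i}x_0$. Run the solver on

$$A=U^{\mathsf T}A_0U,\qquad b=U^{\mathsf T}b_0,$$

where $U$ is a Haar-distributed orthogonal matrix independent of the seed. The solution is $x=U^{\mathsf T}x_0$, and $\|x\|_2=\sqrt m$.

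We reveal $U$ gradually. At each stage, $U^{\mathsf T}$ is known on a subspace $\mathcal W$, initially spanned by $b_0$. Each step reveals the image under $U$ or $U^{\mathsf T}$ of a vector determined by the seed and the earlier steps. By invariance of Haar measure, $U$ therefore remains conditionally uniform among the orthogonal matrices consistent with what has been revealed.

In each round, we first reveal $Uv$ for every input $v$ of the round, one input at a time. Write $v=v'+v''$ with $v'\in U^{\mathsf T}\mathcal W$ and $v''\perp U^{\mathsf T}\mathcal W$. The vector $Uv'\in\mathcal W$ is already known. The vector $Uv''$ is uniform on the sphere of radius $\|v''\|_2$ in $\mathcal W^\perp$. We generate it by projecting a fresh standard Gaussian vector $\xi_i$ onto $\mathcal W^\perp$ and rescaling. Thus $Uv\in\mathcal W+\mathbb R\xi_i$, and we add $Uv$ to $\mathcal W$.

Next, for every call $(\beta,v)$ of the round, we reveal the answer $U^{\mathsf T}(A_0^{-\beta}Uv)$ and add $A_0^{-\beta}Uv$ to $\mathcal W$. At the end, we reveal $U\hat x$ as if $\hat x$ were one more input. The vectors $\xi_1,\dots,\xi_{k+1}$ can be drawn independently in advance. Throughout, $\dim\mathcal W\le2k+2<n$.

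Let $\mathcal Z$ be the smallest $A_0$-invariant subspace containing all the $\xi_i$. Modulo $\mathcal Z$, each vector $Uv$ is a linear combination of $b_0$ and the rotated answers of earlier rounds. By induction,

$$U\hat x\in p(T_0)b_0+\mathcal Z$$

for a random function $p$ of the form (4). A round with $k_i$ calls multiplies the number of available exponents by at most $1+k_i$. So $p$ has at most $\prod_i(1+k_i)\le2^k$ exponents. With $r$ rounds, this product is also at most $(1+k/r)^r$. Put $y(t)=a^{\alpha_1}e^{\alpha_1t}p(t)$.

We have $\mathcal Z=\bigoplus_j\mathcal Z_j$, where $\mathcal Z_j$ is spanned by the components of the $\xi_i$ in $\mathcal E_j$. The component of $U(\hat x-x)$ in $\mathcal E_j$ belongs to $\big(y(t_j)g(t_j)-1\big)e_j+\mathcal Z_j$. Therefore

$$\|\hat x-x\|_2\ge|y(t_j)g(t_j)-1|\,\operatorname{dist}(e_j,\mathcal Z_j).$$

Each $\mathcal Z_j$ is a uniformly distributed subspace of $\mathcal E_j$ of dimension $k+1$. Hence $\sum_j\|\operatorname{proj}_{\mathcal Z_j}e_j\|_2^2$ has expectation $1/4$. By Markov's inequality, all the distances above are at least $1/2$ with probability at least $2/3$.

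The solver succeeds with probability at least $1/2$, so both events hold for some outcome. For that outcome, $|y(t_j)g(t_j)-1|\le2\sqrt m\,\varepsilon$ for all $j$. The conclusion follows because $g(t_j)\ge1$. □

### 3.2 The case of the 2-matrix MFLS

We use the classical fact that equispaced samples of a short exponential sum form a Hankel matrix of low rank (see, e.g., [2]).

**Proof of the lower bounds in Theorem 2.** Consider a solver of accuracy $\varepsilon$ with $k$ FLS. Let $m=2^k$, or $m=\lfloor(1+k/r)^r\rfloor$ if it has at most $r$ rounds. It suffices to show that $m\ge m_-$.

Apply Proposition 3 to the points $t_j=j\log2/(2m)$, $0\le j\le2m$. The matrix $\mathsf Y=[y(t_{i+j})]_{0\le i,j\le m}$ is singular, because each of the at most $m$ exponentials contributes rank at most one. The corresponding matrix for $1/g$ is

$$\mathsf G=\Big[\frac1{1+wz_iz_j}\Big]_{0\le i,j\le m},\qquad z_i=e^{-\gamma t_i}\in[1/2,1].$$

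Cauchy's determinant formula gives

$$|(\mathsf G^{-1})_{ij}|=\frac{\prod_{l=0}^m(1+wz_iz_l)(1+wz_jz_l)}{w^m(1+wz_iz_j)\prod_{l\ne i}|z_i-z_l|\prod_{l\ne j}|z_j-z_l|}.$$

We have $|z_i-z_l|\ge\gamma|i-l|/(6m)$ and $i!\,(m-i)!\ge(m/(2e))^m$. So every entry of $\mathsf G^{-1}$ is at most $2^{2m+1}w^{-m}(12e/\gamma)^{2m}$ in modulus. Since $\mathsf Y$ is singular,

$$1\le\|\mathsf G^{-1}\|_2\,\|\mathsf G-\mathsf Y\|_2\le4(m+1)^2\sqrt{2m+1}\,\Big(\frac{576e^2}{w\gamma^2}\Big)^m\varepsilon\le\Big(\frac{2\cdot10^5}{w\gamma^2}\Big)^m\varepsilon.$$

The last step uses $4(m+1)^2\sqrt{2m+1}\le28^m$. Hence $m\ge m_-$. □

### 3.3 Extension to the N-matrix MFLS

Counting exponentials only gives logarithmic bounds, so we now count parameters. We use Warren's theorem [13, Theorem 3]: if $s\ge\nu$, then $s$ real polynomials in $\nu$ variables, of degree at most $\Delta\ge1$, take at most $(4e\Delta s/\nu)^\nu$ different sign vectors in $\{-1,1\}^s$.

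**Proof of Theorem 1, item 2.**

*Step 1: a family of problems.* Put

$$m=N-1,\qquad\theta=\frac{1-\delta}2,\qquad H=\lceil e^{\ell/8}\rceil,\qquad a=(m/q)^{1/\delta},\qquad\alpha_1=\frac{3+\delta}4.$$

For $h\in\{1,\dots,H\}^m$, define

$$\gamma_i=\delta+\frac\theta{2m}\Big(2i-1+\frac{h_i}H\Big),\qquad\alpha_{i+1}=\alpha_1-\gamma_i,\qquad1\le i\le m.$$

The $\gamma_i$ are strictly increasing and lie in $(\delta,(1+\delta)/2]$. We thus obtain $H^m$ admissible problems, whose functions $g$ we denote by $g_h$. We sample them at

$$t_j=j\tau\quad(0\le j<2m),\qquad\tau=\min\big(1,L/(2m)\big).$$

*Step 2: separation.* Let $h_i\ne h_i'$. Write $z_l=e^{-\tau\gamma_l}$ for the exponents of $h$, and $z_l'$ for those of $h'$. Consider

$$Y(z)=\prod_{l\ne i}(z-z_l)\prod_{l=1}^m(z-z_l')=\sum_{j<2m}v_jz^j.$$

Then $\sum_j|v_j|\le4^m$, and

$$\sum_{j<2m}v_j\big(g_h(t_j)-g_{h'}(t_j)\big)=a^{-\gamma_i}Y(z_i).$$

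For $l\ne i$, both $|z_i-z_l|$ and $|z_i-z_l'|$ are at least $\theta\tau|i-l|/(2em)$. Also $|z_i-z_i'|\ge\theta\tau/(2emH)$. Using $(i-1)!\,(m-i)!\ge(m/(2e))^{m-1}$, we get

$$|Y(z_i)|\ge\frac1{mH}\Big(\frac{\theta\tau}{4e^2}\Big)^{2m},$$

and therefore

$$\max_j|g_h(t_j)-g_{h'}(t_j)|\ge\frac1{amH}\Big(\frac{\theta\tau}{8e^2}\Big)^{2m}. \tag{14}$$

Recall that $m\le c\ell/\log X$ and $X\ge2$. For $c=c(\delta)$ small enough, we have $2m\le\ell$, hence $1/\tau\le X$, and also $(8e^2X/\theta)^{2m}\le e^{\ell/8}$. The factor $am$ is bounded by a polynomial in $\ell$. So the right side of (14) is at least $e^{-\ell/2}$ for large $\ell$. Since $1\le g_h,g_{h'}\le2$ at the sample points,

$$\max_j\big|1/g_h(t_j)-1/g_{h'}(t_j)\big|\ge\tfrac14e^{-\ell/2}. \tag{15}$$

*Step 3: counting.* Suppose that each of these problems has a solver of accuracy $\varepsilon$ with at most $k$ FLS. Put $\nu=(k+2)^2$. We must show that $\nu\ge m/16$, so we may assume $\nu\le m$.

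Proposition 3 gives functions $y_h$ of cost at most $k+1$ with $|y_h(t_j)-1/g_h(t_j)|\le2\sqrt\ell\,\varepsilon$. For large $\ell$, the vectors $(y_h(t_j))_{j<2m}$ lie in $[0,2]^{2m}$. By (15), any two of them differ by more than $\varepsilon$ in some coordinate.

A scheme (4) with $k+1$ steps has $(k+2)(k+3)/2$ coefficients. Together with the $k+1$ numbers $e^{-\beta_i\tau}$, these make at most $\nu$ real variables. Because $t_j=j\tau$, the value $y(t_j)$ is a fixed polynomial in these variables. Its degree is at most $(k+1)(j+1)+1\le2m^2$.

Choose a grid of spacing $\varepsilon$ in $[0,2]$, shifted to avoid the finitely many values $y_h(t_j)$. Consider the polynomials $y(t_j)-\chi$, for $j<2m$ and $\chi$ in the grid. Their number lies between $\nu$ and $6m/\varepsilon$. At the parameters of the functions $y_h$, they take $H^m$ different sign vectors with no zero entry. Warren's theorem gives

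$$e^{m\ell/8}\le H^m\le\big(48e\,m^3/\varepsilon\big)^\nu\le e^{2\ell\nu}$$

for large $\ell$. Thus $\nu\ge m/16$, that is, $k\ge\frac14\sqrt{N-1}-2$. □

## 4 Extensions and remarks

### 4.1 Weights and commensurable exponents

Section 2.3 uses only (6). Its upper bound therefore also holds for $A^{\alpha_1}+\sum_{i\ge2}c_iA^{\alpha_i}$, with real weights of either sign, provided that $\alpha_1-\alpha_2\ge\delta$ and $\sum_{i\ge2}|c_i|a^{\alpha_i-\alpha_1}\le q$.

Suppose next that $\mathcal S$ is admissible and that all $\gamma_i$ are multiples of $1/R$, for an integer $R$. Then $g=Q(u)$ with $u=e^{-t/R}$ and $\deg Q\le R$, and $f_\Gamma=[1/Q]_{\Gamma R}(u)$ for integer $\Gamma$. By (7), some $\Gamma\le C\ell$ gives accuracy $\varepsilon$. For small $\varepsilon$, Lemma 2 yields

$$K(\mathcal S,\varepsilon)\le C\sqrt R\,\log\log(1/\varepsilon).$$

Every fixed admissible problem with rational exponents can thus be solved with an error that decreases doubly exponentially in the number of FLS.

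### 4.2 Arbitrary spectral intervals and bounded exponents

Algorithm 2 assumes (3) and calls FLS with large exponents. For fixed finite $\kappa$, both features can be removed at the price of a factor $\sqrt{\log\ell}$.

**Proposition 4.** *Let $a>0$, $2\le\kappa<\infty$ and $0<\varepsilon<1$. Every problem, admissible or not, has a two-round solver of accuracy $\varepsilon$ that uses at most $C\sqrt{L(L+\ell)}$ FLS, all with exponents in $[0,1]$. The constant $C$ is absolute.*

**Proof.** Let $G(z)=\sum_ia^{\alpha_i}e^{\alpha_iz}$. If $z$ is within distance $1$ of $[0,L]$, every term has its argument in $[-1,1]$. Hence $|G(z)|\ge\frac12G(\operatorname{Re}z)\ge G(0)/(2e)$.

Let $d\ge L$ be an integer. The variable $u=e^{-t/d}$ ranges over an interval $\mathcal I\subset[1/e,1]$ of length at most $L/d$. If $\zeta$ is within distance $1/(6d)$ of $\mathcal I$, then $-d\log\zeta$ is within distance $1$ of $[0,L]$. This neighborhood of $\mathcal I$ contains the Bernstein ellipse of $\mathcal I$ with parameter $\omega=1+1/(3L)$.

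A function that is analytic and bounded by $M$ in this ellipse differs on $\mathcal I$ from its Chebyshev truncation of degree $d$ by at most $2M\omega^{-d}/(\omega-1)$ [12, Theorem 8.2]. Apply this to $1/G(-d\log\zeta)$, and use $G(t)\le e^LG(0)$. We obtain a real polynomial $P$ of degree at most $d$ such that

$$|P(e^{-t/d})G(t)-1|\le12eL\,e^L\,e^{-d/(6L)},\qquad0\le t\le L.$$

The right side is at most $\varepsilon$ for some $d\le CL(L+\ell)$. Now apply Lemma 1, omitting empty inner sums. Only powers $u^j$ with $j\le d$ occur, so all exponents lie in $[0,1]$. □

For fixed $\kappa$, the order $\sqrt\ell$ is optimal in the worst case among two-round solvers, by Theorem 2.

### 4.3 Inexact FLS in the product solver

Take $B=2$ in Algorithm 1, and suppose that each FLS is solved with relative error at most $\eta$. Denote the computed iterates by $\tilde x^{(j)}$, and put $\pi_j=\|A^{-\alpha_1}b\|_2\prod_{i<j}(1+w^{2^i})$.

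The first step has error at most $\eta\pi_1$. The step from $j$ to $j+1$ multiplies the existing error by at most $1+w^{2^j}$ and adds at most $\eta w^{2^j}\|\tilde x^{(j)}\|_2$. Since $\|x^{(j)}\|_2\le\pi_j$, induction gives

$$\|\tilde x^{(r)}-x^{(r)}\|_2\le\big((1+\eta)^r-1\big)\pi_r\le\frac{1+w}{1-w}\big((1+\eta)^r-1\big)\|x\|_2.$$

An inner tolerance of order $(1-w)\varepsilon/r$ therefore preserves accuracy $O(\varepsilon)$. We make no corresponding claim for Algorithm 2, whose constants are large and whose purpose is to establish the optimal order.

## 5 Conclusion

For symmetric positive definite matrices and under condition (3), we have determined the worst-case number of exact FLS needed to solve an MFLS. It is of order $\sqrt D$, uniformly in the condition number. The count $O(N\log(1/\varepsilon))$ of [1] can therefore be replaced by $O(\sqrt{\log(1/\varepsilon)})$, and no smaller order holds uniformly in $N$ and $\kappa$. For two terms and a spectrum above one, the optimal count is $\log_2\log(1/\varepsilon)+O(1)$.

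Two questions remain open. First, the problems that attain the order $\sqrt D$ have a number of terms that grows as $\varepsilon\to0$, and we do not know the optimal count for fixed $N\ge3$ with incommensurable $\gamma_i$. Second, without (3) and for fixed finite $\kappa$, our worst-case bounds $\sqrt{\ell/\log\ell}$ and $\sqrt\ell$ do not meet.
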